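# Between External and Swap Regret: A Connection between No-Regret Learning and Channel Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the forms of regret that lie between external and swap regret. An agent has $N$ actions, plays $T$ rounds, observes full reward vectors in $[0,1]^N$, and is evaluated on its mixed strategies. Swap regret can be forced to be nearly linear when $T\le\sqrt N$. Nevertheless, we give an algorithm that guarantees

$$(1-f)\cdot(\text{external regret})+f\cdot(\text{swap regret})\le 8\sqrt{T\log N},\qquad f=(12\log N)^{-1/2}.$$

This weight $f$ is optimal up to a constant factor. For $f=(\log N)^{-\gamma}$ and $T=\lfloor N^c\rfloor$, with $\gamma>0$ and $0<c\le 1/2$ fixed, the minimax value of the left-hand side is $T^{\max\{1/2,\,1-\gamma\}+o(1)}$.

The same method classifies all *label-free* forms of regret. In these, a deviator sees its recommended action through a noisy channel, may code and decode freely, and may fall back on the recommendation. The minimax regret of every such form is given, up to factors polylogarithmic in $NT$, by an explicit formula in the channel's information density. One algorithm attains all of these rates simultaneously. For each player, the associated equilibrium conditions form exactly a one-parameter family, running from coarse correlated to correlated equilibrium.

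**Keywords** no-regret learning, swap regret, correlated equilibrium, channel coding

## 1. Introduction

Consider an agent that repeatedly chooses among $N$ actions. Its $\Phi$-regret is the most it could have gained by passing its choices through a fixed transformation in a set $\Phi$. Constant transformations give external regret and coarse correlated equilibrium. Arbitrary transformations give swap regret and correlated equilibrium. Greenwald, Jafari, and Marks [7] show that, in the limit, no set of action transformations is stronger than the internal ones. They conclude that the classical notions lie on a continuum, on which they know of no other interesting class of equilibria. Our goal is to describe this continuum.

Once rates are taken into account, its ends are far apart. External regret can be held to $O(\sqrt{T\log N})$, while swap regret can be forced to be $\Omega(T/\log T)$ for $T\le\sqrt N$ [11]. We study two ways of moving from one end to the other. Both limit what a deviator learns about the action that was recommended to it.

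In the first, the deviator abandons the recommendation and is then shown it with probability $f$. Its gain is the weighted sum displayed in the abstract. Bounding the two terms separately gives nothing better than order $fT/\log T$ when $T\le\sqrt N$. We show that the sum costs no more than external regret until $f$ reaches order $1/\sqrt{\log N}$, and that beyond this threshold the exponent of $T$ rises continuously (Theorems 3 and 8). In particular, an agent can ensure that *it has large swap regret only when it outperforms every fixed action by a comparable amount*, up to a factor of order $\sqrt{\log N}$.

In the second, the deviator sees the recommendation through an arbitrary noisy channel, and then decides whether to deviate. We classify these forms of regret. Up to polylogarithmic factors, the minimax regret is $\sqrt T$ times a truncated moment of the channel's likelihood ratio (Theorem 11). The equilibria depend only on the largest ratio between the probabilities of a signal under two inputs (Theorem 14). For many uses of a fixed channel, the exponent of the learning time is the Shannon capacity (Corollary 12).

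Our algorithms play a fixed point of a learned transformation, as in [7]. A transformation has $N$ unrelated rows, which cannot all be learned in fewer than $N$ rounds. At a fixed point, however, the rows that matter are those that the transformation itself reaches in a few steps. We construct a recursive regularizer whose curvature is concentrated on those rows, wherever they currently are.

Section 2 contains the definitions. Section 3 constructs the algorithms, and Section 4 proves the lower bounds. Section 5 draws the consequences for rates, and Section 6 those for equilibria. Section 7 discusses earlier work.

## 2. Regret and Channels

Throughout, $N,T\ge2$, logarithms are to base 2, $\|\cdot\|$ is the $\ell_1$ norm, and $U_i$ is row $i$ of a matrix $U$. Implied constants are absolute unless stated otherwise.

### 2.1 Regret

Let $A$ be a set of $N$ actions. In round $t$ the agent selects $x_t\in\Delta(A)$ and then observes $r_t\in[0,1]^A$. For a nonnegative $A\times A$ matrix $U$, define

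$$R_{ij}=\sum_{t=1}^T x_t(i)\,\bigl(r_t(j)-r_t(i)\bigr),\qquad \mathrm{Reg}(U)=\sum_{i,j}U_{ij}R_{ij}.$$

This is distribution regret in the terminology of [7]. If every row sum of $U$ is at most $s$, then $|\mathrm{Reg}(U)|\le sT$.

A *deviation* is a nonnegative matrix with row sums at most 1. It replaces $i$ by $j$ with probability $U_{ij}$, and otherwise keeps $i$. We identify a map $A\to A$ with its stochastic matrix. External regret $\mathrm{Ext}$ and swap regret $\mathrm{Swap}$ are the maxima of $\mathrm{Reg}$ over constant maps and over all maps, respectively.

For a set $\mathcal U$ of deviations, the *minimax regret* is

$$V_T(\mathcal U)=\inf_{\text{algorithms}}\ \sup_{r_1,\dots,r_T}\ \mathbb E\sup_{U\in\mathcal U}\mathrm{Reg}(U).$$

Our lower bounds apply to randomized algorithms. Our upper bounds are attained by deterministic algorithms on every reward sequence, so they also hold against adaptive opponents.

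### 2.2 The Segment from External to Swap Regret

For $0\le f\le1$, let $\Phi_f$ consist of the matrices with rows $(1-f)p+f\psi_i$, where $p\in\Delta(A)$ and $\psi$ is stochastic. These sets increase with $f$, and

$$\max_{\phi\in\Phi_f}\mathrm{Reg}(\phi)=(1-f)\,\mathrm{Ext}+f\,\mathrm{Swap}.$$

### 2.3 Label-Free Regret

**Definition 1 (Label-Free)** *A nonempty set $\mathcal U$ of deviations is label-free if $PUQ\in\mathcal U$ whenever $U\in\mathcal U$, $P$ is stochastic, and $Q$ is a deviation. The set generated by $U$ consists of all such products $PUQ$.*

In words, $U$ is a channel, $P$ is an encoder, and $Q$ is a decoder that may decline to deviate. The set records how much the deviator can learn, without reference to the names of the actions. The sets $\Phi_f$ are of a different kind, since their deviator cannot decline.

An example is $\mathcal U_\lambda$, for $1\le\lambda<\infty$: the deviations with $U_{ij}\le\lambda U_{i'j}$ for all $i,i',j$. We write $\mathcal U_\infty$ for the set of all deviations. The regret against $\mathcal U_1$ is $\max\{0,\mathrm{Ext}\}$, and against $\mathcal U_\infty$ it is $\mathrm{Swap}$.

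**Definition 2 (Complexity)** *Given a deviation $U$, define*

$$C_T(U)=\sup_{x\in\Delta(A)}\ \sum_{i,j}x_iU_{ij}\sqrt{\min\Bigl\{T,\ \frac{U_{ij}}{(xU)_j}\Bigr\}},$$

*omitting terms with $x_iU_{ij}=0$. Let $C_T(\mathcal U)=\sup_{U\in\mathcal U}C_T(U)$.*

The logarithm of $U_{ij}/(xU)_j$ is the information density of the channel. Taking $x$ to be a point mass shows that $\|U_i\|\le C_T(U)$ for all $i$.

## 3. Existence of Fast Learning Algorithms

**Theorem 3** *Given $N$ and $T$, let $f^*=(12\log N)^{-1/2}$. There is a deterministic algorithm such that, on every reward sequence,*

$$(1-f^*)\,\mathrm{Ext}+f^*\,\mathrm{Swap}\le8\sqrt{T\log N}. \tag{1}$$

*Moreover, if $0<\gamma\le1/2$ and $f\le(6\log N)^{-\gamma}$, then $V_T(\Phi_f)=O\bigl(T^{1-\gamma}\sqrt{\log N\log T}\bigr)$.*

Since $\mathrm{Ext}\le\mathrm{Swap}$, Equation 1 implies both of the following:

$$\mathrm{Ext}\le8\sqrt{T\log N},\qquad \mathrm{Swap}\le28\sqrt T\log N+\sqrt{12\log N}\,\max\{0,-\mathrm{Ext}\}.$$

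**Theorem 4** *Given $N$ and $T$, there is a deterministic algorithm such that, on every reward sequence and for every deviation $U$,*

$$\mathrm{Reg}(U)\le O\bigl(\log^5(NT)\bigr)\,C_T(U)\sqrt T.$$

Both theorems rest on the same regularizer.

### 3.1 A Recursive Regularizer

Fix $\theta\in(0,1]$, a depth $D\ge1$, and a finite set $J$ of at least two labels. Each label $j$ names an action $[j]\in A$. An *array* $Z$ has a row $Z_i\in(0,\infty)^J$ for each action $i$, with $\theta\le\|Z_i\|\le1$. It also has a root row $Z_0\in(0,\infty)^J$ with $\|Z_0\|=1$. Put

$$\kappa=\frac1{6\log(|J|/\theta)},\qquad\beta=2\kappa\le\frac13,$$

and define

$$H^0_i=1,\qquad H_i^{m+1}=\sum_{j\in J}Z_{ij}^{1-2\beta}\bigl(H^m_{[j]}\bigr)^{\beta},\qquad H=H_0^D.$$

Given arrays $Z$ and $\bar Z$, let $K$ be the Markov chain that, from $i$, draws a label $j$ with probability $\bar Z_{ij}/\|\bar Z_i\|$ and moves to $[j]$. Define

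$$B=H(\bar Z)+\nabla H(\bar Z)\cdot(Z-\bar Z)-H(Z),$$

$$h_i=\Bigl(\frac1{\|\bar Z_i\|}\sum_j\bigl(\sqrt{Z_{ij}}-\sqrt{\bar Z_{ij}}\bigr)^2\Bigr)^{1/2},\qquad e_m=\sum_i(K^m)_{0i}\,h_i^2.$$

Thus $e_m$ is the mean squared change of the rows reached in $m$ steps from the root.

**Lemma 5** *For all arrays, $1/2\le H\le2$ and $B\ge\frac12\sum_{m=0}^{D-1}\kappa^{m+1}e_m$. In particular, $H$ is concave.*

**Proof** Write $n=|J|$, so that $(n/\theta)^{3\beta}=2$. A row with sum $s$ satisfies

$$s^{1-2\beta}\le\sum_jZ_{ij}^{1-2\beta}\le n^{2\beta}s^{1-2\beta}.$$

By induction, $\theta\le H_i^m\le n^{3\beta}\le2$. The root row has sum 1, so $H\ge\theta^\beta\ge1/2$.

Let bars denote values at $\bar Z$. Define the relative gap

$$b_i^m=\frac{\bar H_i^m+\nabla H_i^m(\bar Z)\cdot(Z-\bar Z)-H_i^m(Z)}{\bar H_i^m},$$

so that $b_i^0=0$. Fix $i$ and $m$, and put

$$u_j=\frac{Z_{ij}}{\bar Z_{ij}},\qquad v_j=\frac{H^m_{[j]}(Z)}{\bar H^m_{[j]}},\qquad \pi_j=\frac{\bar Z_{ij}^{1-2\beta}(\bar H_{[j]}^m)^\beta}{\bar H_i^{m+1}}.$$

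The $\pi_j$ sum to 1, and the chain rule gives

$$b_i^{m+1}=\sum_j\pi_j\Bigl(\beta+(1-2\beta)u_j+\beta v_j+\beta b^m_{[j]}-u_j^{1-2\beta}v_j^\beta\Bigr).$$

The weighted AM–GM inequality gives $u^{1-2\beta}v^\beta\le(1-3\beta)u+\beta v+2\beta\sqrt u$. Hence

$$b_i^{m+1}\ge\beta\sum_j\pi_j\Bigl((\sqrt{u_j}-1)^2+b^m_{[j]}\Bigr),$$

and all the gaps are nonnegative. By the bounds at the start of the proof,

$$\pi_j\ge\frac{\bar Z_{ij}}{\|\bar Z_i\|}\cdot\frac{\theta^\beta}{n^{2\beta}\,n^\beta}\ge\frac{\bar Z_{ij}}{2\|\bar Z_i\|}.$$

Therefore $b_i^{m+1}\ge\kappa\bigl(h_i^2+\sum_aK_{ia}b_a^m\bigr)$. Unrolling this recursion and multiplying by $\bar H\ge1/2$ proves the claim. ■

### 3.2 The Algorithm

The algorithm is specified by a weight $\Lambda>0$, a compact convex set $\mathcal Z$, and two affine maps on $\mathcal Z$. These assign to each $z$ an array $Z(z)$ and a nonnegative matrix $U(z)$.

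---

**Algorithm 1** Recursively Regularized Fixed-Point Learning

1. Initialize $R=0$.
2. For $t=1,\dots,T$:
   - choose $z_t\in\mathcal Z$ maximizing $\sum_{i,j}U(z)_{ij}R_{ij}+\Lambda H(Z(z))$;
   - with $\bar U=U(z_t)$, play $x_t\in\Delta(A)$ such that $x_t(j)\|\bar U_j\|=(x_t\bar U)_j$ for all $j$;
   - observe $r_t$, and add $x_t(i)(r_t(j)-r_t(i))$ to each $R_{ij}$.

---

The strategy $x_t$ exists because it is a stationary distribution for the transition rates $\bar U$. Write

$$g_t(z)=\sum_{i,j}x_t(i)\,U(z)_{ij}\,(r_t(j)-r_t(i)).$$

Stationarity gives $g_t(z_t)=0$. From now on, $B$, $h$, $K$, and $e_m$ refer to $Z=Z(z)$ and $\bar Z=Z(z_t)$.

**Lemma 6** *If $g_t(z)\le\Lambda B+\delta$ for all $t$ and all $z\in\mathcal Z$, then $\mathrm{Reg}(U(z))\le\frac32\Lambda+T\delta$ for all $z\in\mathcal Z$.*

**Proof** Let $L_t(z)=\sum_{s\le t}g_s(z)+\Lambda H(Z(z))$. First-order optimality of $z_t$ gives $L_{t-1}(z)\le L_{t-1}(z_t)-\Lambda B$. Hence $\max L_t\le\max L_{t-1}+\delta$. Sum over $t$ and use $1/2\le H\le2$. ■

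**Proof of Theorem 3** Fix $0<f<1$. Take $J=A$ and $\theta=1$, so that $\kappa=1/(6\log N)$. Let $\mathcal Z$ consist of the pairs $z=(p,\psi)$, with $p\in\Delta(A)$ and $\psi$ stochastic, all of whose entries are at least $1/(NT)$. Set

$$Z_0=p,\qquad Z_i=\psi_i,\qquad U(z)_i=(1-f)p+f\psi_i.$$

If $z_t=(\bar p,\bar\psi)$, then $x_t=(1-f)\sum_{m\ge0}f^m\bar p\bar\psi^m$.

The rows of the arrays are probability vectors, so Cauchy–Schwarz gives

$$(Z_i-\bar Z_i)\cdot r_t\le\tfrac12\|Z_i-\bar Z_i\|\le\min\{h_i,1\}.$$

Subtracting $g_t(z_t)=0$ from $g_t(z)$, we obtain

$$g_t(z)=(1-f)\sum_{m\ge0}f^m\sum_i(K^m)_{0i}\,(Z_i-\bar Z_i)\cdot r_t\le\sum_{m<D}f^m\sqrt{e_m}+f^D.$$

Now $f^m\sqrt{e_m}\le\frac\Lambda2\kappa^{m+1}e_m+f^{2m}/(2\Lambda\kappa^{m+1})$. By Lemma 5, the hypothesis of Lemma 6 holds with

$$\delta=\frac S{2\Lambda\kappa}+f^D,\qquad S=\sum_{m<D}(f^2/\kappa)^m.$$

Choose $\Lambda=\sqrt{ST/(3\kappa)}$. Mixing any pair $(p,\psi)$ with the uniform pair, at weight $1/T$, puts it in $\mathcal Z$ and changes its regret by at most 1. Therefore

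$$\max_{\phi\in\Phi_f}\mathrm{Reg}(\phi)\le\sqrt{18\,S\,T\log N}+Tf^D+1. \tag{2}$$

For $f=f^*$, take $D=\lceil\log T\rceil$. Then $S\le2$ and $Tf^D\le1$, which proves Equation 1.

For the second claim it suffices to treat $f=\kappa^\gamma$. Take the least $D$ with $\kappa^D\le1/T$. Then $D=O(\log T)$, $S\le DT^{1-2\gamma}$, and $Tf^D\le T^{1-\gamma}$. Substitute these into Equation 2. ■

### 3.3 Arbitrary Deviations

For Theorem 4, let $\kappa=1/(6\log(4NT))$ and $\epsilon=\kappa/2$. Let $\mathcal K$ be the set of triples $(p,W,E)$, with $p\in\Delta(A)$ and $W,E$ nonnegative matrices, such that for all $i$ and $j$,

$$W_{ij}\le\sqrt T\,p_j,\qquad\sum_{l:\,p_l>0}\frac{W_{il}^2}{p_l}\le1,\qquad\|E_i\|\le\epsilon\|W_i\|.$$

This set is compact and convex, and $\|W_i\|\le1$ by Cauchy–Schwarz. In words, the rows of $W$ are controlled by one common distribution, and $E$ is an *arbitrary* perturbation of relative size $\epsilon$.

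**Lemma 7** *There is a deterministic algorithm with $\mathrm{Reg}(W+E)\le13\kappa^{-2}\sqrt T$ for all $(p,W,E)\in\mathcal K$.*

**Proof** Let $z^\circ\in\mathcal K$ have constant entries $p_j=W_{ij}=1/N$ and $E_{ij}=\epsilon/N$. Put $\mathcal Z=(1-1/T)\mathcal K+z^\circ/T$. Take two labels for each action, and set

$$Z_0=(p/2,\ p/2),\qquad Z_i=\bigl(W_i/2,\ E_i/(2\epsilon)\bigr),\qquad U(z)=W+E.$$

These are arrays with $\theta=1/(2T)$, in agreement with our value of $\kappa$. Take $D=1+\lceil2\log T\rceil$ and $\Lambda=8\kappa^{-2}\sqrt T$.

Fix a round, and write $z_t=(\bar p,\bar W,\bar E)$. Put $a=x_t\bar W$ and $y_i=x_t(i)\|\bar W_i\|$. By the definition of $K$, we have $\bar E_{ij}\le\kappa\|\bar W_i\|K_{ij}$. Stationarity therefore gives $y\le a+\kappa yK$, and so

$$y\le\sum_{m\ge0}\kappa^maK^m.$$

Let $d_i=\|Z_i-\bar Z_i\|/\|\bar Z_i\|$. Then $d_i\le4T$. Also $d_i\le2h_i+h_i^2$, by Cauchy–Schwarz and the inequality $|u-1|\le2|\sqrt u-1|+(\sqrt u-1)^2$. Since $g_t(z_t)=0$ and $\|\bar Z_i\|\le\|\bar W_i\|$,

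$$g_t(z)\le2\sum_ix_t(i)\|Z_i-\bar Z_i\|\le2\,y\cdot d\le2\sum_{m\ge0}\kappa^m(aK^m)\cdot d. \tag{3}$$

The vector $a$ is an average of rows of $\bar W$. Hence $\sum_ja_j^2/\bar p_j\le1$, $a\le\sqrt T\bar p$, and $\|a\|\le1$. The first of these facts, with Cauchy–Schwarz and Jensen's inequality, gives $(aK^m)\cdot h\le\sqrt{e_{m+1}}$. The second gives $\sum_i(aK^m)_ih_i^2\le\sqrt Te_{m+1}$. Thus

$$(aK^m)\cdot d\le2\sqrt{e_{m+1}}+\sqrt Te_{m+1}\le T^{-1/2}+2\sqrt Te_{m+1}.$$

We use this bound for the terms $m\le D-2$ of Equation 3. The remaining terms sum to at most $16T\kappa^{D-1}\le T^{-1/2}$. By Lemma 5,

$$g_t(z)\le\Lambda B+5T^{-1/2}.$$

Lemma 6 now bounds the regret on $\mathcal Z$ by $12\kappa^{-2}\sqrt T+5\sqrt T$. Passing from $\mathcal Z$ to $\mathcal K$ costs at most 4. Since $\kappa\le1/24$, the claim follows. ■

**Proof of Theorem 4** Run the algorithm of Lemma 7. Fix $U\ne0$ and write $C=C_T(U)$. We cut $U$ into a few multiples of members of $\mathcal K$, plus matrices with small row sums.

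The rows with sum at most $32C/\sqrt T$ contribute at most $32C\sqrt T$ to the regret. Every row sum is at most $C$. So the other rows fall into at most $\log T$ classes, each with sums in an interval $(u,2u]$, where $u\ge32C/\sqrt T$.

Let $I$ be a nonempty subset of one class, let $x$ be uniform on $I$, and let $q=xU$. For the positive entries in these rows, put

$$\omega_{ij}=\sqrt{\min\{T,U_{ij}/q_j\}},\qquad c_j=\sum_ix_iU_{ij}\omega_{ij}.$$

Since $\sum_jc_j\le C$, there is $p\in\Delta(A)$ with $p_j\ge c_j/C$ for all $j$. Let $\zeta=\epsilon/32$, and split the entries into three matrices:

- $E$ holds the entries with $\omega_{ij}>c_j/(\zeta q_j)$;
- $F$ holds the remaining entries with $U_{ij}>Tq_j$;
- $W$ holds all the others.

A positive entry of $W$ satisfies $W_{ij}=q_j\omega_{ij}^2\le\omega_{ij}c_j/\zeta$. Hence $W_{ij}\le(C/\zeta)\sqrt Tp_j$ and $\sum_ix_iW_{ij}^2\le c_j^2/\zeta$. Also $\sum_ix_iE_{ij}\le\zeta q_j$ and $\sum_ix_iF_{ij}\le c_j/\sqrt T$. Summing over columns,

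$$\sum_ix_i\|E_i\|\le2\zeta u,\qquad\sum_ix_i\|F_i\|\le\frac C{\sqrt T},\qquad\sum_ix_i\sum_{j:\,p_j>0}\frac{W_{ij}^2}{p_j}\le\frac{C^2}\zeta.$$

Call a row of $I$ *good* if each of its three quantities is at most eight times the displayed bound. By Markov's inequality, at least half of the rows are good. A good row has $\|E_i\|\le\epsilon u/2$ and $\|F_i\|\le u/4$. It follows that $\|W_i\|\ge u/2$, and so $\|E_i\|\le\epsilon\|W_i\|$.

After all other rows are set to zero, $(p,\zeta W/C,\zeta E/C)$ therefore lies in $\mathcal K$. By Lemma 7, the good rows contribute at most

$$13\kappa^{-2}(C/\zeta)\sqrt T+8C\sqrt T=O(\kappa^{-3}C\sqrt T).$$

Remove them and repeat. Each class is exhausted in at most $1+\log N$ steps, which gives the stated bound. ■

**Complexity** Each round requires one concave maximization in $O(N^2)$ variables and one stationary distribution. We treat both as exact. Evaluating $H$ takes $O(DN^2)$ operations. Restarting at powers of two removes the need to know $T$, at the cost of a constant factor.

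## 4. Lower Bounds

**Theorem 8** *Given $0<\gamma\le1/2$, if $\log N\le T\le\sqrt N$ and $4(\log N)^{-\gamma}\le f\le1/2$, then*

$$V_T(\Phi_f)\ge\frac{T^{1-\gamma}}{72\sqrt{\log N}}.$$

*If $T=\lfloor\sqrt N\rfloor$ and $f\ge8/\sqrt{\log N}$, then $V_T(\Phi_f)\ge N^{\Omega(1/\log\log N)}\sqrt T$ as $N\to\infty$.*

**Theorem 9** *Given a label-free set $\mathcal U$, we have $V_T(\mathcal U)=\Omega\bigl(C_T(\mathcal U)\sqrt T/\log^5T\bigr)$.*

We use the standard fact that a sum of $L$ fair signs has expected absolute value at least $\sqrt{L/3}$. For instance, give one action the reward $(1+\xi_t)/2$ and all others $(1-\xi_t)/2$, where the $\xi_t$ are independent fair signs. Then every algorithm has

$$\mathbb E\,\mathrm{Ext}\ge\sqrt T/4. \tag{4}$$

Both theorems follow from one construction. The matrix $\Xi$ below will account for decoding errors.

**Lemma 10** *Given $0<f<1$ and integers $k,s\ge2$ and $D\ge1$, suppose that $k^D\le T$ and $m_0:=k^D(s^{k-1}+2)\le N$. Put*

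$$\rho=(1-f)^2\bigl(f(1-1/s)\bigr)^D.$$

*There is a joint distribution of a reward sequence, a constant map $\psi_0$, and a map $\psi$ with at most $m_0$ values, with the following property. For every algorithm, and every nonnegative matrix $\Xi$ that is determined by $(\psi_0,\psi)$ and has row sums at most $\rho/6$,*

$$\mathbb E\,\mathrm{Reg}\bigl((1-f)\psi_0+f\psi+\Xi\bigr)\ge\frac\rho{18}\sqrt{k^DT}.$$

**Proof** *The maps.* Take a complete $k$-ary tree of depth $D$. Assign disjoint pools of actions to its nodes: $s^{k-1}$ actions to each internal node, and two actions labeled $+$ and $-$ to each leaf. This uses at most $m_0$ actions.

The leaves are visited from left to right, for $L=\lfloor T/k^D\rfloor$ rounds each. Any leftover rounds have zero rewards. Each round has an independent fair sign $\xi_t$. The *winner* of a leaf is the action labeled by the sign of $\sum\xi_t$ over its rounds, with ties resolved as $+$.

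Independently for each internal node $v$, draw nested sets $A_v^1\supset\dots\supset A_v^k$. The first is the whole pool. Each later set is a uniformly random subset of the preceding one, of relative size $1/s$. The single element of $A_v^k$ is the winner of $v$. Put $A_v^{k+1}=\emptyset$.

The map $\psi_0$ sends every action to the winner of the root. The map $\psi$ sends $A_v^c\setminus A_v^{c+1}$ to the winner of the $c$th child of $v$, and agrees with $\psi_0$ outside the internal pools. Write $\phi=(1-f)\psi_0+f\psi$.

*The rewards.* In round $t$, let $\mathbb E_t$ denote expectation conditional on the earlier signs, and on every $A_v^c$ such that the $c$th subtree of $v$ has been entered by round $t$. Let $\bar p$ be the conditional law of the root's winner, and let $\bar\psi=\mathbb E_t\psi$. Let $\sigma$ be the label of the current leaf's winner, and put $\delta_t=\mathbb E_t[\sigma\xi_t]$. Since $\sigma$ is nondecreasing in $\xi_t$, we have $0\le\delta_t\le1$.

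Let $n_t$ equal $\xi_t$ on the current leaf's $+$ action, $-\xi_t$ on its $-$ action, and zero elsewhere. Define

$$c_t=f\,\mathbb E_t[\psi n_t],\qquad\mu_t=\sum_{m\ge0}(f\bar\psi)^mc_t,\qquad\tilde r_t=\mu_t+n_t.$$

Consider the internal nodes on the path to the current leaf. Let $S_d$ be the most recently revealed set at depth $d$ on this path. Then $\bar p$ is supported on $S_0$. Each action of $S_d$ is sent by $\psi$ to the winner of the next node on the path with conditional probability at least $1-1/s$. If $d+1<D$, that winner lies in $S_{d+1}$.

The nested sets are independent of the signs. So $c_t$ lies between $f(1-1/s)\delta_t$ and $\delta_t$ on $S_{D-1}$, and vanishes elsewhere. Consequently,

$$0\le\mu_t\le\frac{\delta_t}{1-f},\qquad\bar p\cdot\mu_t\ge\bigl(f(1-1/s)\bigr)^D\delta_t.$$

The actual rewards are $r_t=(1-f)(\tilde r_t+1)/3$. They lie in $[0,1]$ and do not depend on the agent's play.

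*The regret.* We have $\mu_t=c_t+f\bar\psi\mu_t$, $\mathbb E_tn_t=0$, and $\psi_0n_t=0$. Hence, for every action $i$,

$$\mathbb E_t\bigl[(\phi\tilde r_t-\tilde r_t)(i)\bigr]=(1-f)\,\bar p\cdot\mu_t\ge\frac{\rho\,\delta_t}{1-f}. \tag{5}$$

Next consider row $i$ of $\Xi$, and let $\eta=\rho/6$. Its gain on $\mu_t$ is at least $-\eta\delta_t/(1-f)$. Its gain on $n_t$ has the form $Y\xi_t$ with $|Y|\le2\eta$, where $Y$ depends on the current leaf's signs only through $\sigma$. So $Y=Y_0+Y_1\sigma$ with $|Y_1|\le2\eta$, where $(Y_0,Y_1)$ is conditionally independent of those signs. Thus $\mathbb E_t[Y\xi_t]\ge-2\eta\delta_t$. The two losses total at most $3\eta\delta_t/(1-f)$, which is half the bound in Equation 5.

Given the agent's private randomness, $x_t$ is determined by the conditioning. After rescaling, the expected regret is therefore at least $(\rho/6)\sum_t\mathbb E\delta_t$. Finally,

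$$\sum_t\mathbb E\delta_t\ge k^D\sqrt{L/3}\ge\tfrac13\sqrt{k^DT}.\qquad■$$

**Proof of Theorem 8** Take $s=2$, $k=\lfloor\frac12\log N\rfloor\ge\frac14\log N$, $D=\lfloor\log T/\log k\rfloor$, and $\Xi=0$. Then $m_0\le T2^k\le N$. For $f\le1/2$, Lemma 10 gives

$$V_T(\Phi_f)\ge\frac1{72}\bigl(f\sqrt k/2\bigr)^D\sqrt T.$$

For the first claim, use $f/2\ge k^{-\gamma}$ and $k^D\ge T/k$. For the second, it suffices to treat $f=8/\sqrt{\log N}$. In that case $f\sqrt k/2\ge2$ and $D=\Omega(\log N/\log\log N)$. ■

**Proof of Theorem 9** If some member of $\mathcal U$ has a row with sum at least $w$, then $\mathcal U$ contains $w$ times every constant map. By Equation 4,

$$V_T(\mathcal U)\ge w\sqrt T/4. \tag{6}$$

Fix $U\in\mathcal U$, $x\in\Delta(A)$, and $1\le\tau\le T$. Let $q=xU$, and ignore columns with $q_j=0$. Put

$$S_j=\{i:U_{ij}\ge\tau q_j\},\qquad g_\tau=\sum_j\sum_{i\in S_j}x_iU_{ij}.$$

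We claim that

$$V_T(\mathcal U)=\Omega\bigl(g_\tau\sqrt{\tau T}/\log^{7/2}T\bigr). \tag{7}$$

The sum in Definition 2 is at most $\max_i\|U_i\|+\sum_\tau g_\tau\sqrt{2\tau}$, where $\tau$ ranges over the powers of two in $[1,T]$. So Equations 6 and 7 imply the theorem. To prove Equation 7, assume $g_\tau>0$.

*Step 1: a code.* Note that $x(S_j)\le1/\tau$ and $\sum_jq_jx(S_j)\le g_\tau/\tau$. Let $\eta=1/(48\log^2T)$ and $n=\lceil\eta\tau/8\rceil$. Draw a codeword from $x$ independently for each of $n$ messages. Decode column $j$ to message $c$ if $c$ is the only message whose codeword lies in $S_j$, and otherwise discard the column.

In the row of message $c$'s codeword, let $a_c$ be the mass decoded to $c$, and let $b_c$ be the mass decoded to other messages. Union bounds give

$$\mathbb Ea_c\ge g_\tau\Bigl(1-\frac{n-1}\tau\Bigr)\ge\frac{g_\tau}2,\qquad\mathbb Eb_c\le(n-1)\frac{g_\tau}\tau\le\frac{\eta g_\tau}8.$$

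Fix codewords for which $\sum_c(a_c-2b_c/\eta)\ge ng_\tau/4$, and keep the messages whose term is positive. For each integer power $w$ of two, let $m_w$ count the kept messages with $a_c\in(w,2w]$. Let $M=\max_ww\sqrt{m_w}$. Summing two geometric series,

$$\frac{ng_\tau}4\le2\sum_wwm_w\le2\sum_w\min\{M^2/w,\ nw\}\le8M\sqrt n.$$

So there is a group of $m$ messages, and a value $w$, such that

$$w\sqrt m\ge g_\tau\sqrt n/32,\qquad a_c\ge w,\qquad b_c\le\eta w. \tag{8}$$

Here $m\le n\le T$. Also $m\le N$, since each kept message has a column of its own.

Now let $\psi$ be any map with at most $m$ values, and assign distinct messages of the group to its values. Let $P$ encode each action $i$ by the codeword for $\psi(i)$. Let $Q$ send the columns decoded to an assigned message $c$ to the corresponding value with probability $w/a_c$, and discard the other columns. Then $\mathcal U$ contains $PUQ=w(\psi+\Xi_\psi)$, where $\Xi_\psi$ is nonnegative with row sums at most $\eta$.

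*Step 2: the tree.* If $m<8$, Equation 6 gives $V_T(\mathcal U)=\Omega(w\sqrt{mT})$. Otherwise take the largest $D$ with $(D+3)2^D\le m$. Apply Lemma 10 with

$$k=2,\qquad s=D+1,\qquad f=1-\frac1{D+1},\qquad\Xi=(1-f)\Xi_{\psi_0}+f\Xi_\psi.$$

Here $\rho\ge1/(8(D+1)^2)$ and $D+1\le\log T$, so $\eta\le\rho/6$. The matrix in the lemma, multiplied by $w$, is a convex combination of two members of $\mathcal U$. Since $2^D=\Omega(m/\log T)$, we get

$$V_T(\mathcal U)=\Omega\bigl(w\sqrt{mT}/\log^{5/2}T\bigr).$$

In both cases, Equation 8 and $n\ge\eta\tau/8$ yield Equation 7. ■

## 5. The Price of Information

Theorems 3 and 8, together with Equation 4, determine the exponent along the segment. For fixed $\gamma>0$ and $0<c\le1/2$, if $f=(\log N)^{-\gamma}$ and $T=\lfloor N^c\rfloor$, then as $N\to\infty$,

$$V_T(\Phi_f)=T^{\max\{1/2,\,1-\gamma\}+o(1)}.$$

Indeed, the constants in the hypotheses of the two theorems shift $\gamma$ by only $o(1)$. For label-free sets we obtain a formula that holds for all $N$ and $T$.

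**Theorem 11** *Given a label-free set $\mathcal U$, the minimax regret $V_T(\mathcal U)$ equals $C_T(\mathcal U)\sqrt T$ up to a factor $O(\log^5(NT))$ in either direction. A single algorithm attains the upper bound for all $\mathcal U$. If $\mathcal U$ is generated by $U$, then $C_T(U)\le C_T(\mathcal U)\le\frac32C_T(U)$.*

**Proof** The first two claims are Theorems 4 and 9. For the third, let $\chi(z)=z^{3/2}$ on $[0,T]$, continued along its tangent beyond $T$. Then $\chi$ is convex, and it lies between $z\sqrt{\min\{T,z\}}$ and $3/2$ times that quantity. With $q=xU$, put

$$I(x,U)=\sum_{i}\sum_{j:\,q_j>0}x_i\,q_j\,\chi(U_{ij}/q_j).$$

Convexity gives $I(x,PU)\le I(xP,U)$. The function $(u,q)\mapsto q\chi(u/q)$ is nonnegative, convex, and positively homogeneous, so $I(x,UQ)\le I(x,U)$. The claim follows. ■

Table 1 lists some special cases.

| Set of deviations | Minimax regret, up to polylogarithmic factors |
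|---|---|
| $\mathcal U_1$ (external) | $\sqrt T$ |
| $\mathcal U_\lambda$ | $\sqrt{T\min\{\lambda,N,T\}}$ |
| $\mathcal U_\infty$ (swap) | $\sqrt{T\min\{N,T\}}$ |
| generated by $U_{ij}=u\mathbf 1_{i=j}$ | $u\sqrt{T\min\{N,T\}}$ |
| generated by $U_{ij}=u\mathbf 1_{i=j}+(1-u)/N$ | $\sqrt T+u\sqrt{T\min\{uN,T\}}$ |

Table 1: Rates of Label-Free Learning ($1/N\le u\le1/2$)

For the first three rows, $C_T(U)^2\le T$, and Cauchy–Schwarz gives $C_T(U)^2\le\sum_j\max_iU_{ij}\le\min\{\lambda,N\}$. Conversely, let $k=\lfloor\min\{\lambda,N\}\rfloor$. In the first $k$ columns put $1/2$ on the diagonal and $1/(2k)$ elsewhere, and set the other columns to zero. Taking $x$ uniform on the first $k$ rows gives $C_T\ge\frac12\sqrt{\min\{T,k/2\}}$.

In the fourth row, the sum in Definition 2 is $u\sum_ix_i\sqrt{\min\{T,1/x_i\}}$, which is largest at uniform $x$. In the fifth, the ratios are at most 1 off the diagonal and at most $4uN$ on it. At uniform $x$ the diagonal ratios are at least $uN$.

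The last two rows show that regret is not monotone in the entries of the channel. Take $u=N^{-1/3}$ and $T\ge N$. A deviator that receives the true recommendation with probability $u$, and otherwise nothing, forces regret of about $N^{1/6}\sqrt T$. If it otherwise receives a random action, which it cannot tell from the true one, the regret falls to about $\sqrt T$. The agent can make the false signals cost nearly as much as the true signals earn.

**Corollary 12** *Fix a channel with input and output alphabets of size $d\ge2$ and Shannon capacity $\mathrm{Cap}$, and fix a rate $\alpha>0$. Let $\mathcal U$ be generated by $n$ independent uses of the channel, with $N=d^n$ and $T=\lceil2^{\alpha n}\rceil$. As $n\to\infty$, with constants depending on the channel and on $\alpha$,*

$$\frac{V_T(\mathcal U)}T=\Omega(n^{-5})\ \text{ if }\alpha<\mathrm{Cap},\qquad\frac{V_T(\mathcal U)}T\le2^{-\Omega(n)}\ \text{ if }\alpha>\mathrm{Cap}.$$

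**Proof** Let $U$ be the product channel. Let $\iota=\log(U_{ij}/q_j)$, where $q=xU$ and $(i,j)$ has law $x_iU_{ij}$. By Theorem 11, $V_T/T$ is within a factor $O(n^5)$ of $\sup_x\mathbb E\min\{1,\sqrt{2^\iota/T}\}$. If $\alpha<\mathrm{Cap}$, use independent capacity-achieving inputs and the law of large numbers.

If $\alpha>\mathrm{Cap}$, let $q^*$ be the $n$-fold product of the capacity-achieving output law. Every row of the single-letter channel has relative entropy at most $\mathrm{Cap}$ from that law [4]. Given $i$, the quantity $\log(U_{ij}/q_j^*)$ is thus a sum of independent bounded terms, each with mean at most $\mathrm{Cap}$. Also, $\log(q_j^*/q_j)>n\delta$ with probability at most $2^{-n\delta}$, by Markov's inequality. Hoeffding's inequality now shows that $\iota\le n(\mathrm{Cap}+2\delta)$ outside an event of probability $2^{-\Omega(n)}$, uniformly in $x$. Take $\delta=(\alpha-\mathrm{Cap})/4$. ■

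## 6. Equilibria and Convergence

Consider a finite game, a distribution $\mu$ on action profiles, and a player with reward function $r$ and action set $A$. Writing $a'$ for the opponents' actions, define

$$G_{ij}=\sum_{a'}\mu(i,a')\bigl(r(j,a')-r(i,a')\bigr).$$

A deviation $U$ gains $\sum_{i,j}U_{ij}G_{ij}$. In a $\vec\Phi$-equilibrium [7], no player gains from any transformation in its set. Let $G^+$ and $G^-$ denote the positive and negative parts of $G$.

**Definition 13 ($\lambda$-Obedience)** *Given $1\le\lambda<\infty$, the player is $\lambda$-obedient at $\mu$ if*

$$\lambda\sum_iG_{ij}^+\le\sum_iG_{ij}^-\qquad\text{for all }j\in A.$$

*The player is $\infty$-obedient if $G\le0$.*

In words, every fixed action loses at least $\lambda$ times as much on the recommendations where it hurts as it gains on those where it helps. When imposed on all players, $\lambda=1$ defines coarse correlated equilibrium and $\lambda=\infty$ defines correlated equilibrium. No other label-free equilibrium conditions exist.

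**Theorem 14** *Given a label-free set $\mathcal U\ne\{0\}$, let $\lambda\in[1,\infty]$ be the supremum of $U_{ij}/U_{i'j}$ over $U\in\mathcal U$ and all $i,i',j$ with $U_{ij}>0$. No member of $\mathcal U$ gains at $\mu$ if and only if the player is $\lambda$-obedient at $\mu$.*

**Proof** Suppose the player is $\lambda$-obedient. If $\lambda=\infty$, no deviation gains. Otherwise the entries of column $j$ of any $U\in\mathcal U$ lie in some interval $[m,\lambda m]$. That column gains at most $m(\lambda\sum_iG_{ij}^+-\sum_iG_{ij}^-)\le0$.

Conversely, fix an action $j$, a matrix $U\in\mathcal U$, a column $l$, and rows $a,b$. Let $P$ send $i$ to $a$ if $G_{ij}>0$, and to $b$ otherwise. Let $Q$ send $l$ to $j$ and discard the other columns. Since $PUQ$ does not gain,

$$U_{al}\sum_iG_{ij}^+\le U_{bl}\sum_iG^-_{ij}.$$

Take the supremum of the ratios. ■

These conditions are all distinct. Figure 1 adds a parameter $v\ge1$ to an example of [7]. The row player maximizes and the column player minimizes. Put probability $1/2$ on each of (T, L) and (B, M). The only nonzero gains belong to the column player, who gains $1/2$ by replacing L with R and loses $v/2$ by replacing M with R. Both players are therefore $\lambda$-obedient exactly when $\lambda\le v$.

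| | L | M | R |
|---|---|---|---|
| T | 0 | 0 | $-1$ |
| B | 0 | 0 | $v$ |

Figure 1: A Zero-Sum Game That Separates the Values of $\lambda$

The same distribution is not a $\Phi_f$-equilibrium for any $f>0$, since the column player's external gain is 0 and its swap gain is $1/2$. So $\Phi_{f^*}$-equilibrium strictly refines coarse correlated equilibrium. By the next result, it is learned at the usual rate for the latter.

**Corollary 15** *Given a game with rewards in $[0,1]$ and $N$ actions per player, suppose each player observes its expected reward vector against the others' current mixed strategies. Let $\mu_T$ be the average of the $T$ product distributions played.*

1. *If all players use the algorithm of Theorem 4, then for every $\lambda<\infty$, no member of $\mathcal U_\lambda$ gains more than $O(\log^5(NT))\sqrt{\lambda/T}$ at $\mu_T$.*
2. *If all players use the algorithm of Equation 1, no member of $\Phi_{f^*}$ gains more than $8\sqrt{(\log N)/T}$ at $\mu_T$. If the game is also two-player and constant-sum, no deviation at all gains more than $56(\log N)/\sqrt T$.*

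**Proof** For each player, $G=R/T$ at $\mu_T$. All claims but the last thus follow from Theorems 3 and 4 and the bound $C_T(\mathcal U_\lambda)\le\sqrt\lambda$. In a two-player constant-sum game, the two external regrets sum to $T$ times the duality gap of the average strategies, which is nonnegative. Swap regrets are also nonnegative. Adding Equation 1 for the two players bounds each swap regret by $16\sqrt{T\log N}/f^*\le56\sqrt T\log N$. ■

## 7. Related Work

### 7.1 On Bounds for $\Phi$-Regret

Algorithm 1 follows the fixed-point template of Greenwald, Jafari, and Marks [7], Blum and Mansour [3], and Gordon, Greenwald, and Marks [6]. Lemma 6 is the usual analysis of follow-the-regularized-leader. At depth one, $H$ is the Tsallis-type regularizer familiar from bandit problems [1]. To our knowledge the recursion is new, as is matching its curvature to the fixed point being played.

The closest earlier interpolations between external and swap regret are those of Lu, Sun, and Zhang [10] and Hait, Li, Luo, and Zhang [8]. The latter obtain regret $O(\sqrt{c_\phi T\log N})$. Here $c_\phi$ essentially counts the actions on which $\phi$ differs from the identity or from a constant map, and it is extended to stochastic matrices by convexity. It can be of order $fN$ on $\Phi_f$ and of order $N$ on $\mathcal U_2$. Theorems 3 and 4 reduce the dependence on $N$ to polylogarithmic for both $\Phi_{f^*}$ and $\mathcal U_2$.

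### 7.2 On Swap Regret with Many Actions

Dagan, Daskalakis, Fishelson, and Golowich [5] and Peng and Rubinstein [11] attain average swap regret $\varepsilon$ in $(\log N/\varepsilon)^{O(1/\varepsilon)}$ rounds. They also rule out bounds polynomial in $\log N$ and $1/\varepsilon$. In their algorithms, each layer's reward pays for the swap benchmark of an adjacent layer, and the terms $\bar p\bar\psi^m$ in Theorem 3 play a similar role. Their layers run on separate time scales. Ours share one time scale, which permits a rate of $\sqrt T$. The use of a traversed tree in Lemma 10 also comes from their lower bounds.

Like theirs, our upper bounds concern distribution regret. When regret is computed from sampled actions against an adaptive opponent, small swap regret requires a number of rounds roughly linear in $N$ [3, 9]. We make no claims about that setting.

### 7.3 On Channels

Comparing channels through encoding and decoding goes back to Shannon [13]. Step 1 in the proof of Theorem 9 is his random coding argument with a threshold on the information density [12], with errors measured relative to the probability of success. The quadratic constraint in $\mathcal K$ is a bound on Sibson's information radius of order two [14]. The condition defining $\mathcal U_\lambda$ is the likelihood-ratio condition of local differential privacy, and Definition 13 has the form of the gain–loss ratio of Bernardo and Ledoit [2].

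## 8. Summary

We have described two families of regret notions between external and swap regret, under full information. Along the straight segment between them, a weight of order $1/\sqrt{\log N}$ on swap regret is free, and no larger order is. Among label-free notions, the rate of learning is determined up to polylogarithmic factors by the information density of the deviator's channel. The equilibria are determined exactly by its largest likelihood ratio.

We have not optimized the logarithmic factors in Theorem 11. The classification also does not cover sets of transformations that exploit structure on the actions, such as linear maps of a polytope.
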